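# First-Order State-Abstractions of Optimal Size for Golog Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Golog program leaves choices open that an agent can learn to resolve. Beck and Lakemeyer showed that, for a finite program, the states can be grouped into finitely many first-order cells for this purpose without knowing the probabilities of the stochastic actions. The number of their cells can be a tower of exponentials in the number of nested choices of arguments, and loops are excluded. In this paper we remove the tower and determine how many cells are needed in the worst case. For a fixed number $d$ of unknown probabilities and programs that execute at most $H$ actions, $2^{2^{\Theta(H^{d+1})}}$ cells are necessary and sufficient, however deeply the choices are nested. If values have to be preserved only up to $\varepsilon$, the number is $2^{\Theta((H^2/\varepsilon)^{d/2})}$ until it reaches the doubly exponential range. The latter bound also holds, and is tight, for discounted programs with guarded loops and recursion, where $H=1/(1-\gamma)$. The upper bounds are attained by computable first-order partitions, and the lower bounds hold for arbitrary partitions.

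*Keywords:* Situation Calculus, Golog, Reinforcement Learning, State Abstraction

## 1 Introduction

A reinforcement learner in a relational domain cannot keep a separate value for every state. It has to treat many states alike, and it has to decide which ones before it knows the transition probabilities. A state abstraction for learning should therefore be correct for every value that these probabilities might have.

Beck and Lakemeyer [2], extending work of Finzi and Lukasiewicz [8], construct such an abstraction for agents that follow a Golog program. Their main results (Theorems 5.5 and 5.6 of [2]) concern a finite first-order partition, induced by the program, within whose cells expected rewards and optimal choices can be transferred from one state to another. The construction has two limitations. It applies only to finite programs. Moreover, every nondeterministic choice of an argument replaces a partition by its power set, which already defeats their implementation on a program with three actions.

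In this paper we show that the nesting of choices does not govern the size of the abstraction. What matters is the horizon $H$, the number $d$ of unknown probabilities, and the tolerated error $\varepsilon\ge 0$. For fixed $d\geq 1$ we construct first-order partitions whose number of cells $S$ satisfies

$$\log_2 S\;\le\;\min\Big\{C\,(H^2/\varepsilon)^{d/2},\;2^{CH^{d+1}}\Big\}.$$

The first term also bounds the size of a partition for discounted programs with loops and recursion, provided these cannot cycle without acting. We then prove a lower bound of the same form, with a smaller constant, for all $\varepsilon$ between $0$ and a constant multiple of $H$. It holds even for partitions that need only determine a good branch at one binary choice point.

The upper bounds describe a state by the set of polynomials, in the unknown probabilities, that occur as expected rewards of strategies. A choice takes a union of such sets, so no power set is formed. The lower bound requires many strategies each of which is the best one for some value of the probabilities. We obtain them from a theorem on the values of integer polynomials.

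Sections 2 to 4 fix the setting and examine the partition of [2]. Sections 5 and 6 present the exact and the approximate partition, and Section 7 shows that Q-learning can use them. The lower bounds follow in Section 8. We end with related work and conclusions.

## 2 The Situation Calculus and Golog

We use the framework of [2, 14]. A *theory* has finitely many relational fluents and actions, with precondition and successor-state axioms, and it specifies rewards and stochastic actions as described below. The objects are a countably infinite set of constants with unique names.

A *state* $w$ interprets the situation-suppressed fluents over the objects. It also carries the values of the program variables chosen so far. We write $w\cdot a$ for the state after the primitive action $a$, and $Poss(a)$ for the precondition of $a$. Regression computes from a formula $\phi$ a formula $Regr_a(\phi)$ such that

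$$w\models Regr_a(\phi)\quad\text{iff}\quad w\cdot a\models\phi. \tag{2.1}$$

Both $a$ and $\phi$ may have free variables. The initial database is not part of the theory, so our partitions serve all instances of a domain at once.

The reward takes values in a finite set $\mathcal R$ of rationals, scaled to lie in $[-1,1]$. For each $r\in\mathcal R$, a formula $\rho_r$ holds in exactly the states with $rew(w)=r$.

A stochastic action $a_{st}$ has primitive outcomes $o_1,\dots,o_k$ and finitely many exhaustive, mutually exclusive conditions $\theta_j$. The distribution of the outcome depends on the state and on the arguments only through the condition that holds. We call a stochastic action together with one of its conditions a *die*. A die with $k$ sides has $k-1$ free parameters, namely the probabilities of its first $k-1$ sides. Let $d$ be the total number of parameters, $x=(x_1,\dots,x_d)$ their vector, and $X\subseteq[0,1]^d$ the product of simplices over which $x$ ranges. Unless stated otherwise, $d\ge1$.

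Programs are built from actions, tests, sequences, conditionals, **nondet**, **pick**, loops, iteration and procedure calls, and they end in $nil$.

**Definition 2.1**
The *unfolding* of a program is the tree of its remaining programs, with the following children.

| Node | Children |
|---|---|
| $nil$ | none |
| $[\varphi?;\delta]$, or $[a;\delta]$ with $a$ primitive | $\delta$ |
| $[a_{st};\delta]$ | $[o_1;\delta],\dots,[o_k;\delta]$ |
| $[\mathbf{if}\ \varphi\ \mathbf{then}\ \delta_1\ \mathbf{else}\ \delta_2;\delta]$ | $[\delta_1;\delta]$, $[\delta_2;\delta]$ |
| $[\mathbf{nondet}(\delta_1,\dots,\delta_n);\delta]$ | $[\delta_1;\delta],\dots,[\delta_n;\delta]$ |
| $[\mathbf{pick}(v,\eta);\delta]$ | $[\eta;\delta]$, with $v$ renamed apart |

Every other node is a *rewriting node*. Its single child is obtained by reassociating a sequence, dropping a leading $nil$, replacing a procedure call by its body, or unrolling a loop or iteration once.

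A program has *horizon* $H$ if its unfolding is finite and every branch has at most $H$ nodes that begin with a primitive action. It is *guarded* if every infinite branch has infinitely many such nodes.

The programs treated in [2] all have a horizon. Guarded programs may contain unbounded loops and recursion.

## 3 Strategies and Values

A *run* starts in a state and walks down the unfolding. It succeeds at $nil$, and it fails at a false test or an impossible primitive action. A possible primitive action changes the state. At a conditional, the state determines the branch. At a stochastic action, nature rolls the applicable die and the agent observes the result. The nodes **nondet** and **pick** are the *choice points*, where the agent selects a branch or an object. A *strategy* makes these selections as a function of the history.

If a run passes through the states $w_0,w_1,\dots$, where $w_t$ is the state after $t$ primitive actions, its *return* is $\sum_t\gamma^t rew(w_t)$. The discount factor $\gamma$ is rational. We consider two settings.

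- In the *finite setting* the program has horizon $H\ge1$, and $0<\gamma\le1$.
- In the *discounted setting* the program is guarded, $0<\gamma<1$, and we put $H=1/(1-\gamma)$.

The *value* $V_\delta(w,x)$ is the supremum over all strategies of the expected return of $\delta$ from $w$ when the parameters are $x$.

For $\gamma=1$, the expected return and the probability of success are the two components of the function $\hat R$ in [2]. Our strategies may react to outcomes, as the interpreter of [2] does. The theorems of [2] are phrased for *deterministic versions* of a program, in which all choices are fixed beforehand. These are covered as well. Each arises from one of finitely many choice-free programs by substituting objects for variables, so they are the strategies of a program of the same horizon that makes all its choices first.

## 4 First-Order Partitions

A partition of the states is *first-order* if it is finite and each cell is defined by a situation-suppressed formula. The formulas for a program may mention the free variables of that program.

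**Definition 4.1**
A partition is *$\varepsilon$-safe* for $\delta$ if $|V_\delta(w,x)-V_\delta(w',x)|\le\varepsilon$ for all $w,w'$ in a common cell and all $x\in X$.

A partition is *$\varepsilon$-safe for the choice* in $\delta=\mathbf{nondet}(\delta_1,\delta_2)$ if for every cell and every $x\in X$ there is an $i\in\{1,2\}$ such that $V_{\delta_i}(w,x)\ge V_\delta(w,x)-\varepsilon$ for all $w$ in the cell.

The common refinement of $(\varepsilon/2)$-safe partitions for $\delta_1$ and $\delta_2$ is $\varepsilon$-safe for the choice: take a branch that is optimal in any one state of the cell. Upper bounds for the first notion thus carry over to the second.

### 4.1 The Partition of Beck and Lakemeyer

The partition $\mathcal P(\delta)$ of [2] is defined recursively. For $nil$ it distinguishes the reward values. For $[a;\delta]$ it has a cell $\neg Poss(a)$, and it divides the other states by their reward and by the cell of $\mathcal P(\delta)$ that $a$ leads to. For $[\mathbf{pick}(v,\eta);\delta]$ it records which cells of $\mathcal P([\eta;\delta])$ are satisfied by some $v$.

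The following standard construction shows that removing unsatisfiable formulas cannot stop the resulting growth.

**Example 4.2**
Let the reward be constant. The agent is located at a node of a finite directed graph, and $go(v)$ moves it to $v$ if $v$ is a successor of that node. Let $\delta_0=nil$ and $\delta_{h+1}=[\mathbf{pick}(v,go(v));\delta_h]$.

The cell of a position in $\mathcal P(\delta_{h+1})$ corresponds to the set of $\mathcal P(\delta_h)$-cells of its successors. If $n_h$ cells of $\mathcal P(\delta_h)$ are realized by roots of finite trees, then every subset of them is realized by placing such trees below a new root. Hence $\mathcal P(\delta_H)$ has at least $n_H$ satisfiable cells, where $n_0=1$ and $n_{h+1}=2^{n_h}$.

Some care is also needed in saying what the states of a cell have in common.

**Example 4.3**
Let the reward be constant, let $use(v)$ have the precondition $F(v)$, and let $\delta=\mathbf{pick}(v,use(v))$. Suppose $F$ holds of exactly one object in $w$ and of exactly the other objects in $w'$. Both states lie in the same cell of $\mathcal P(\delta)$, yet each ground action $use(c)$ succeeds in just one of them.

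Theorem 5.5 of [2] must therefore be read up to a matching of strategies, in which different objects may be picked in the two states. We prove a statement of this form, and we do not rely on the theorems of [2].

## 5 Partitions Induced by Profiles

The probabilities are unknown, so we keep them as indeterminates and evaluate strategies symbolically.

**Definition 5.1**
Let $\delta$ have a horizon. The *profile* of a strategy for $\delta$ from $w$ is the pair $(u,s)$ of polynomials in $x$ that give its expected return and its probability of success. The *spectrum* $Sp(\delta,w)$ is the set of profiles of all strategies.

In particular, $V_\delta(w,x)=\max\{u(x)\mid(u,s)\in Sp(\delta,w)\}$. There may be infinitely many strategies, but their profiles come from a finite set that does not depend on the program.

A *round* is one independent roll of every die. Let $\Omega$ be the set of results of a round. For a function $g$ on $\Omega^t$, the expectation $\mathbb Eg$ over $t$ independent rounds is a polynomial in $x$. Let $\mathcal C_T$ be the set of all pairs

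$$\Big(\sum_{t=0}^{T}\gamma^t\,\mathbb Eg_t,\ \mathbb Eg\Big),\qquad g_t:\Omega^t\to\mathcal R\cup\{0\},\quad g:\Omega^T\to\{0,1\}.$$

**Lemma 5.2**
If $\delta$ has horizon $T$, then $Sp(\delta,w)\subseteq\mathcal C_T$. If $b$ is a common denominator of $\gamma$ and the rewards, then

$$|\mathcal C_T|\le\big(2\,b^{T+1}(T+1)3^{dT}+1\big)^{2(T+1)^d}.$$

*Proof.* Fix a strategy. Draw $T$ rounds in advance, and let the $i$th stochastic action of the run read its outcome from round $i$. The die that it uses is determined by the earlier rounds, so the run has the correct distribution.

Each stochastic action is followed at once by a primitive action, which is either executed or ends the run. Hence the first $t$ rounds determine whether $w_t$ is reached and, if so, what it is. Let $g_t=rew(w_t)$ if it is reached and $g_t=0$ otherwise, and let $g$ indicate success. This proves the inclusion.

Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. The norms of the $k$ outcome probabilities of a die add up to $2k-1\le3^{k-1}$. Thus $\|\mathbb Eg\|_1\le3^{dt}$ for every $g:\Omega^t\to[-1,1]$.

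After multiplication by $b^{T+1}$, both components of an element of $\mathcal C_T$ are therefore integer polynomials with coefficients of absolute value at most $b^{T+1}(T+1)3^{dT}$. Each has degree at most $T$ in every variable, and so at most $(T+1)^d$ coefficients. ∎

Next we express in first-order logic that a given profile can be achieved. Fix a program of horizon $H$. For each node $\delta$ of its unfolding and each $p=(u,s)\in\mathcal C_H$ we define a formula $\Phi^p_\delta$. For $e\in\{0,1\}$, let $Stop^p_e$ be $\rho_r$ if $p$ is a constant pair $(r,e)$ with $r\in\mathcal R$, and *false* otherwise. For nodes without a choice, put

$$\begin{aligned}
\Phi^p_{nil}&=Stop^p_1,\\
\Phi^p_{[\varphi?;\delta]}&=(\varphi\wedge\Phi^p_\delta)\vee(\neg\varphi\wedge Stop^p_0),\\
\Phi^p_{[\mathbf{if}\,\varphi\,\mathbf{then}\,\delta_1\,\mathbf{else}\,\delta_2;\delta]}&=(\varphi\wedge\Phi^p_{[\delta_1;\delta]})\vee(\neg\varphi\wedge\Phi^p_{[\delta_2;\delta]}),\\
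\Phi^p_{[a;\delta]}&=\Big(Poss(a)\wedge\bigvee_{u=r+\gamma u'}\big(\rho_r\wedge Regr_a(\Phi^{(u',s)}_\delta)\big)\Big)\vee\big(\neg Poss(a)\wedge Stop^p_0\big),\\
\Phi^p_{[a_{st};\delta]}&=\bigvee_j\Big(\theta_j\wedge\bigvee_{p=\sum_i\pi_{ji}p_i}\ \bigwedge_{i=1}^k\Phi^{p_i}_{[o_i;\delta]}\Big).
\end{aligned}$$

Here $r$ ranges over $\mathcal R$, while $(u',s)$ and the $p_i$ range over $\mathcal C_H$. The polynomial $\pi_{ji}$ is the probability of $o_i$ under $\theta_j$. The equations under the disjunctions are identities of polynomials, which are checked when the formula is built. A rewriting node inherits the formulas of its child. For the choice points, put

$$\Phi^p_{[\mathbf{nondet}(\delta_1,\dots,\delta_n);\delta]}=\bigvee_{i=1}^n\Phi^p_{[\delta_i;\delta]},\qquad\qquad \Phi^p_{[\mathbf{pick}(v,\eta);\delta]}=\exists v.\,\Phi^p_{[\eta;\delta]}.$$

A choice of argument thus adds one quantifier to each formula and leaves the number of formulas unchanged. Finally, let

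$$\mathcal S(\delta)=\Big\{\bigwedge_{p\in A}\Phi^p_\delta\wedge\bigwedge_{p\in\mathcal C_H\setminus A}\neg\Phi^p_\delta\ \Big|\ \emptyset\ne A\subseteq\mathcal C_H\Big\}.$$

**Theorem 5.3**
Let $\delta$ have horizon $H\ge1$. Then $w\models\Phi^p_\delta$ iff $p\in Sp(\delta,w)$. Moreover:

1. $\mathcal S(\delta)$ is a computable first-order partition with at most $2^{2^{CH^{d+1}}}$ cells, where $C$ depends only on $d$ and $b$.
2. If $w$ and $w'$ share a cell, then for every strategy from $w$ there is a strategy from $w'$ that has the same expected return and the same probability of success for all $x\in X$. In particular, $\mathcal S(\delta)$ is $0$-safe.
3. For every cell, every $x\in X$ and every objective $f:\mathbb R^2\to\mathbb R$, a single decision rule with first-order tests maximizes $f(\text{expected return},\text{probability of success})$ from all states of the cell.

*Proof.* We show the equivalence by induction on the unfolding. By Lemma 5.2, the spectra of all its nodes lie in $\mathcal C_H$.

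- If the run stops at the node, the only profile is $(rew(w),1)$ or $(rew(w),0)$, according to whether it succeeds. This is what $Stop^p_1$ and $Stop^p_0$ express.
- At a true test, a conditional or a rewriting node, the spectrum is that of the child to which the run proceeds.
- At a possible primitive action, the profiles are the pairs $(rew(w)+\gamma u',s)$ with $(u',s)$ in the spectrum of the child at $w\cdot a$. The claim follows from (2.1).
- At a stochastic action with $w\models\theta_j$, a strategy consists of one strategy for each outcome. These can be chosen independently because the outcome is observed. So the profiles are exactly the sums $\sum_i\pi_{ji}p_i$ with $p_i$ in the spectrum of the $i$th child.
- At a choice point, the spectrum is the union of the spectra over all branches or all values of $v$.

Spectra are nonempty, so $\mathcal S(\delta)$ partitions the states by their spectrum. This gives claim 2, and with Lemma 5.2 it gives claim 1.

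For claim 3, take a profile $p=(u,s)$ in the spectrum of the cell that maximizes $f(u(x),s(x))$. The rule carries a target profile, initially $p$. At a choice point it takes any branch or object for which the child's formula for the target holds. At an action it finds the first true disjunct of the defining formula, and replaces the target by $(u',s)$ or by the $p_i$ of the observed outcome. By the induction above, the resulting strategy has profile $p$. ∎

**Example 5.4**
The last program in Section 9.2 of [2] chooses a box, a truck and a city in the logistics domain. Its partition could not be computed there, and a simpler variant already gave a BDD with 1904 terminal nodes.

The program has horizon 3, two reward values and no stochastic action, so its profiles are pairs of numbers. For $\gamma=1$ a return is a sum of one to four rewards and has at most $2+3+4+5=14$ possible values. Hence at most 28 of the formulas $\Phi^p_\delta$ are needed. For a given objective $f$, we can order them by $f$ and record the first one that holds. This yields a partition with at most 28 cells that preserves the optimum.

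## 6 Approximate Partitions and Programs with Loops

If a small error is acceptable, cells with similar value functions can be merged. To count the remaining cells, we show that all value functions become convex after a change of coordinates and the addition of one fixed quadratic.

A die with $k$ sides can be simulated by $k-1$ coins: the result is the index of the first head, or $k$ if there is none. This gives $d$ coins in total. Let coin $j$ show heads with probability $\sin^2\alpha_j$. We obtain a map $\alpha\mapsto x(\alpha)$ from $[0,\pi/2]^d$ onto $X$.

**Lemma 6.1**
Let $g:\Omega^t\to[-1,1]$ and $F(\alpha)=(\mathbb Eg)(x(\alpha))$. The derivatives of $F$ along any Euclidean unit vector satisfy $|F'|\le2\sqrt t$ and $|F''|\le6t$.

*Proof.* View $g$ as a function of $dt$ coin tosses, where toss $l$ uses coin $j(l)$. Put

$$\psi=\bigotimes_{l=1}^{dt}\big(\sin\alpha_{j(l)},\cos\alpha_{j(l)}\big).$$

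The squared entries of $\psi$ are the probabilities of the toss sequences. So $F=\langle\psi,M\psi\rangle$ for a constant diagonal matrix $M$ with entries in $[-1,1]$.

Let $z_l$ be component $j(l)$ of the direction vector, so that $\sum_lz_l^2=t$. Let $\psi_l$ result from $\psi$ by replacing factor $l$ with $(\cos\alpha_{j(l)},-\sin\alpha_{j(l)})$. For $l<l'$, let $\psi_{ll'}$ result from replacing both factors. The vectors $\psi,\psi_l,\psi_{ll'}$ are orthonormal, and

$$\psi'=\sum_lz_l\psi_l,\qquad\psi''=-t\psi+2\sum_{l<l'}z_lz_{l'}\psi_{ll'}.$$

Thus $|\psi'|^2=t$ and $|\psi''|^2\le3t^2$. It follows that $|F'|\le2|\psi'|=2\sqrt t$ and $|F''|\le2|\psi'|^2+2|\psi''|\le6t$. ∎

We combine this with a classical covering bound.

**Theorem 6.2** (Bronshtein [4, Theorem 6]; see also [9, Theorem 3.2])
There is a constant $C_0$, depending only on $d$, with the following property. For every $\eta>0$, the convex functions on $[0,\pi/2]^d$ that are bounded in absolute value by 1 and are 1-Lipschitz can be covered by at most $2^{C_0\eta^{-d/2}}$ balls of radius $\eta$ in the supremum norm.

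The cited statements concern small $\eta$. They extend to all $\eta$ by enlarging $C_0$, since one ball suffices for $\eta\ge1$.

**Theorem 6.3**
In the finite and in the discounted setting, for every program $\delta$ and rational $\varepsilon>0$, one can compute an $\varepsilon$-safe first-order partition with at most $2^{C(H^2/\varepsilon)^{d/2}}$ cells. The constant $C$ depends only on $d$.

*Proof.* In the finite setting, let $T=H$. In the discounted setting, choose $T\ge1$ with $\gamma^{T+1}H\le\varepsilon/4$, and replace everything after the $T$th primitive action of each branch by $nil$. The resulting tree is finitely branching and, by guardedness, has no infinite branch. By König's lemma it is finite. Section 5 uses only this tree, so Lemma 5.2 and Theorem 5.3 apply to it.

For nonempty $A\subseteq\mathcal C_T$, let $U_A=\max_{(u,s)\in A}u$. Truncation changes the return of a run by at most $\varepsilon/4$. Hence, if the truncated tree has spectrum $A$ at $w$, then

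$$|V_\delta(w,x)-U_A(x)|\le\varepsilon/4\quad\text{for all }x\in X. \tag{6.1}$$

Greedily select a maximal family $A_1,\dots,A_m$ such that the functions $U_{A_i}$ have pairwise distance greater than $\varepsilon/4$ in the supremum norm on $X$. These comparisons are sentences about the ordered field of reals and are decidable [18]. Assign every $A$ to the first $A_i$ with $\|U_A-U_{A_i}\|_\infty\le\varepsilon/4$. Form one cell for each $i$ as the disjunction of the cells of Theorem 5.3 whose spectra are assigned to $A_i$. By (6.1), the value function of every state in cell $i$ is within $\varepsilon/2$ of $U_{A_i}$. So the partition is $\varepsilon$-safe.

It remains to bound $m$ independently of $T$. In both settings,

$$\sum_{t=0}^T\gamma^t\le2H\qquad\text{and}\qquad\sum_{t=0}^Tt\gamma^t\le H^2.$$

Let $(u,s)\in\mathcal C_T$. By Lemma 6.1, the function $u(x(\alpha))$ is bounded by $2H$, is $2H^2$-Lipschitz, and has second directional derivatives at least $-6H^2$. Hence $u(x(\alpha))+3H^2|\alpha|^2$ is convex. Maxima preserve convexity, bounds and Lipschitz constants. So there is a $C_1$, depending only on $d$, such that all functions

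$$\frac{U_A(x(\alpha))+3H^2|\alpha|^2}{C_1H^2}$$

belong to the class in Theorem 6.2. Since $\alpha\mapsto x(\alpha)$ is onto, a ball of radius $\varepsilon/(8C_1H^2)$ contains at most one of the functions belonging to $A_1,\dots,A_m$. Therefore $\log_2m\le C_0(8C_1H^2/\varepsilon)^{d/2}$. ∎

## 7 Learning with the Partitions

The cell of a state need not determine the distribution of the next cell, so our partitions need not induce a semi-MDP as in [2]. It is known that Q-learning can do without this property if optimal action values are preserved [12]. We include the short argument for our setting.

Consider the finite setting. Give every child $\delta'$ of a choice point an $\varepsilon$-safe first-order partition, and keep an *entry* $Q(\delta',\phi)$ for each of its cells $\phi$. At a **nondet**, the *available* entries are those of the branches with their current cells. At a **pick**, they are the entries of the child for which $\exists v.\,\phi$ holds, and choosing one means picking any witness.

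After choosing an entry, the agent runs to the next choice point. Suppose it executes $m$ actions on the way. Let $R$ be the discounted sum of the rewards of the states that it leaves, together with that of the final state if the run ends. The *target* is $R+\gamma^mM$, where $M$ is the largest entry available at the next choice point, or $0$ if the run ends. Each entry stores the average of its targets, which is the Q-update with learning rate $1/k$ at the $k$th visit. Episodes may start in arbitrary states.

**Proposition 7.1**
Let $J$ bound the number of choice points on a branch, and let $x$ be the true parameter vector. Suppose that almost surely every entry that is available infinitely often is chosen infinitely often. Then almost surely every such entry satisfies

$$\limsup\ \sup_{w\models\phi}|Q(\delta',\phi)-V_{\delta'}(w,x)|\le J\varepsilon.$$

In particular, with the partitions of Theorem 5.3 these entries converge to the optimal values.

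*Proof.* Let $j$ be one plus the largest number of choice points on a branch starting at $\delta'$, so that $j\le J$. We prove the bound $j\varepsilon$ by induction on $j$.

At the $k$th use of the entry, let $w^k$ be the state at $\delta'$. Let $Y_k$ be the target with $M$ replaced by the true value at the next choice point. Given the past, $Y_k$ has expectation $V_{\delta'}(w^k,x)$. By the strong law for bounded martingale differences, the averages of $Y_k-V_{\delta'}(w^k,x)$ tend to $0$.

The true value at a choice point is the maximum of the values of its options. Entries that are available only finitely often affect only finitely many targets. By induction, the actual target therefore differs from $Y_k$ by at most $(j-1)\varepsilon+o(1)$; for $j=1$ the two are equal. Finally, every $V_{\delta'}(w^k,x)$ is within $\varepsilon$ of $V_{\delta'}(w,x)$ for all $w\models\phi$. Averaging gives the claim. ∎

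## 8 Lower Bounds

We now show that the bounds of Theorems 5.3 and 6.3 are optimal up to their constants. The plan is to build $N$ experiments with $d$ coins, each of which is clearly the best for some vector of biases. A state offers the agent a subset of the experiments, and different subsets must then lie in different cells.

Throughout this section, $I=[1/3,2/3]^d$ and all constants depend only on $d$.

### 8.1 Values of Integer Polynomials

An experiment with $O(n)$ tosses can simulate only $O(n)$ fair bits, yet we need to adjust its winning probability to a precision of order $n^{d+1}$ bits. The additional precision comes from the digits of the biases themselves.

Say that $P\in\mathbb Z[x_1,\dots,x_d]$ has *size at most $n$* if its total degree is at most $n$ and $\|P\|_1\le2^n$. The size of a product is at most the sum of the sizes.

**Theorem 8.1** (Mikhailov [13]; see also [20, Theorem 73])
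For Lebesgue-almost every $\xi\in\mathbb R^d$ there is a $c(\xi)>0$ such that every nonzero $P\in\mathbb Z[x_1,\dots,x_d]$ satisfies

$$\ln|P(\xi)|\ge-c(\xi)\,\big(\deg P+\ln\mathrm{ht}(P)\big)^{d+1},$$

where $\mathrm{ht}(P)$ is the largest absolute value of a coefficient of $P$.

**Lemma 8.2**
There are constants $a_0>0$ and $n_0$, and a set $G\subseteq I$ of measure at least $3^{-d}/2$, with the following property. For all $\xi\in G$, $n\ge n_0$ and $y\in[0,1]$, some integer polynomial $e$ of size at most $n$ satisfies $|e(\xi)-y|\le2^{-a_0n^{d+1}}$.

*Proof.* For an integer $K\geq 1$, let $G_K$ be the set of $\xi\in I$ such that $|P(\xi)|\ge2^{-Kn^{d+1}}$ for all $n\ge1$ and all nonzero $P$ of size at most $n$. These sets are closed and increasing. By Theorem 8.1 their union has full measure in $I$. Fix $K$ such that $G=G_K$ has measure at least $3^{-d}/2$, and let $\xi\in G$. Put $D=2^{d+1}$ and $K'=K(4d)^{d+1}$.

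*Step 1: small values.* Let $\ell\ge1$, $M=(\ell+1)^d$ and $B=2^{3d\ell}$. There are more than $B^M$ polynomials with degree at most $\ell$ in each variable and coefficients in $\{0,\dots,B\}$. Their values at $\xi$ lie in $[0,3^dB]$. So two of them have a difference $P\ne0$ with

$$|P(\xi)|\le3^dB^{1-M}\le3^d\,2^{-3d\ell^{d+1}}\le2^{-\ell^{d+1}}.$$

This $P$ has size at most $4d\ell$. Let $P_i$ be such a polynomial for $\ell=2^i$, and put $\lambda_i=-\log_2|P_i(\xi)|$. Since $\xi\in G$,

$$D^i\le\lambda_i\le K'D^i.$$

*Step 2: values of every magnitude.* Fix an integer $m\ge0$. For an integer $z\in[0,D^m]$, divide with remainder successively by $\lambda_m,\dots,\lambda_0$. This gives $z=\sum_ik_i\lambda_i+r$ with $0\le r<K'$ and nonnegative integers $k_i$. Here $k_m\le1$, and $k_i\le\lambda_{i+1}/\lambda_i\le K'D$ for $i<m$. The polynomial $W_z=\prod_iP_i^{k_i}$ therefore has size at most $8dK'D\,2^m$, and

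$$2^{-z}\le|W_z(\xi)|\le2^{K'-z}.$$

*Step 3: expansion of $y$.* Put $y_0=y$. For $z=0,\dots,D^m$, let $b_z$ be $y_z/W_z(\xi)$ rounded towards zero, and let $y_{z+1}=y_z-b_zW_z(\xi)$. Then $|y_{z+1}|\le2^{K'-z}$, and consequently $|b_z|\le2^{K'+1}$ for all $z$. The polynomial $e=\sum_zb_zW_z$ satisfies $|e(\xi)-y|\le2^{K'-D^m}$. As the sum has $D^m+1$ terms, $e$ has size at most $K''2^m$ for a constant $K''$.

Take the largest $m$ with $K''2^m\le n$. Then $D^m>(n/(2K''))^{d+1}$, which gives the claim for large $n$. ∎

### 8.2 Experiments with Separate Optima

An *experiment of length $m$* is a fixed sequence of $m$ independent tosses of coins with biases $x_1,\dots,x_d$, together with a payoff $g:\{0,1\}^m\to[0,1]$. It is *Boolean* if $g$ takes only the values 0 and 1.

**Lemma 8.3**
There are constants $a,\beta>0$ such that the following holds for all sufficiently large $n$ and all $\tau\in(0,1]$. There are $N\ge a(\sqrt n/\tau)^d$ points $\xi^1,\dots,\xi^N\in I$ and experiments $g_1,\dots,g_N$, of a common length at most $(2d+50)n$, with

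$$(\mathbb Eg_i)(\xi^i)\ge(\mathbb Eg_k)(\xi^i)+\beta\tau^2\qquad\text{for all }k\ne i.$$

If $\tau\ge2^{-an^{d+1}}$, the experiments can be taken to be Boolean.

*Proof.* Let $a=\min\{a_0/2,\,6^{-d}/2\}$. As the points, take a maximal subset of $G$ with pairwise $\ell_\infty$-distances at least $\tau/\sqrt n$. The cubes of side $2\tau/\sqrt n$ around them cover $G$, which gives the bound on $N$.

*Step 1: steep polynomials.* Fix one of the points, $\xi$, and a coordinate $j$. Let $k=\lceil n\xi_j\rceil$, and let $B_j(y)$ be the probability of at least $k$ heads in $n$ tosses with bias $y$. Then

$$B_j'(y)=n\binom{n-1}{k-1}y^{k-1}(1-y)^{n-k}.$$

If $y\in[1/3,2/3]$ and $|y-\xi_j|\le n^{-1/2}$, then $|k-1-(n-1)y|\le\sqrt n+2$. By Stirling's formula, $B_j'(y)\ge\kappa\sqrt n$ for these $y$ and large $n$, with an absolute constant $\kappa>0$. As $B_j$ is increasing,

$$|B_j(y)-B_j(\xi_j)|\ge\kappa\min\{1,\sqrt n\,|y-\xi_j|\}\qquad\text{for all }y\in[1/3,2/3]. \tag{8.1}$$

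*Step 2: centring.* We put $q_{\xi,j}(x)=B_j(x_j)-E_j(x)$, where $E_j$ is chosen as follows.

If $\tau<2^{-an^{d+1}}$, then $E_j$ is the constant $B_j(\xi_j)$. Otherwise, write $2^{2n}B_j(\xi_j)=z_j+y_j$ with an integer $z_j$ and $y_j\in[0,1)$. Let $e_j$ approximate $y_j$ at $\xi$ as in Lemma 8.2, and put $E_j=2^{-2n}(z_j+e_j)$.

In both cases $E_j$ is $n2^{-n}$-Lipschitz on $[0,1]^d$ for the $\ell_\infty$-norm. For large $n$ we have $n2^{-n}\le\kappa/4$ and, because $a\le a_0/2$,

$$|q_{\xi,j}(\xi)|\le\frac{\kappa\tau}{4\sqrt d}. \tag{8.2}$$

Let $\xi'$ be another of the points, and let $j$ be a coordinate that attains $h=\|\xi-\xi'\|_\infty$. Put $\mu=\min\{1,\sqrt n\,h\}$, so that $\mu\ge\max\{\tau,h\}$. By (8.1) and (8.2),

$$|q_{\xi,j}(\xi')|\ge\kappa\mu-\kappa h/4-\kappa\tau/4\ge\kappa\tau/2.$$

Together with (8.2) for $\xi'$, this gives

$$\sum_jq_{\xi,j}(\xi')^2-\sum_jq_{\xi',j}(\xi')^2\ge\frac{\kappa^2\tau^2}{4}-\frac{\kappa^2\tau^2}{16}\ge\frac{\kappa^2\tau^2}{8}. \tag{8.3}$$

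*Step 3: the experiment for $\xi$.* Toss every coin $n$ times. In $E_j$, replace each monomial $\prod_lx_l^{\nu_l}$ by the indicator that, for every $l$, the first $\nu_l$ tosses of coin $l$ are heads. Subtract the result from the indicator that coin $j$ shows at least $\lceil n\xi_j\rceil$ heads. This gives a random variable $Z_j$ with $\mathbb EZ_j=q_{\xi,j}$ and $|Z_j|\le2$.

Obtain copies $Z_j'$ from a second, independent block of $dn$ tosses, and let

$$g=\frac12-2^{-d-3}\sum_{j=1}^dZ_jZ_j'.$$

Then $0\le g\le1$ and $\mathbb Eg=\frac12-2^{-d-3}\sum_jq_{\xi,j}^2$. By (8.3), these experiments have the required property with a gap of $2^{-d-6}\kappa^2\tau^2$.

*Step 4: Boolean payoffs.* If $\tau\ge2^{-an^{d+1}}$, the values of $g$ are multiples of $2^{-L}$, where $L=4n+d+3\le5n$. Following von Neumann [19], we make $5L$ further pairs of tosses of coin 1. If fewer than $L$ pairs are unequal, the payoff is 0. Otherwise, the first $L$ unequal pairs yield a uniformly distributed integer in $\{0,\dots,2^L-1\}$, and the payoff is 1 iff this integer is less than $2^Lg$.

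The new expectation is $\sigma(x_1)\,\mathbb Eg$, where $\sigma(x_1)$ is the probability of at least $L$ unequal pairs. This factor is the same for all the experiments. On $I$ a pair is unequal with probability at least $4/9$, so the expected waiting time for $L$ such pairs is at most $9L/4$. Markov's inequality gives $\sigma\ge1/2$. The lemma follows with $\beta=2^{-d-7}\kappa^2$. ∎

### 8.3 A Theory That Needs Many Cells

The theory $\mathcal T_d$ lets the agent walk through a graph stored in the database. It has the unary fluents $at$, $root$, $left$, $good$, $coin_1,\dots,coin_d$ and the binary fluents $next_0$, $next_1$. Its actions are as follows.

- $enter(y)$ requires $root(y)$ and makes $at$ true of $y$ alone.
- $mark(y)$ is always possible and makes $left(y)$ true.
- The stochastic action $toss$ has the outcomes $move_0$ and $move_1$, which are always possible. After $move_i$, the fluent $at(z)$ holds iff $\exists y.\,at(y)\wedge next_i(y,z)$ held before. A nullary fluent records $i$, so that the outcome can be sensed.

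There are no other effects. For $j<d$, the condition $\theta_j$ of $toss$ says that $j$ is the least index with $\exists y.\,at(y)\wedge coin_j(y)$. The condition $\theta_d$ covers the remaining states. Under $\theta_j$, the outcome $move_1$ has probability $x_j$. The reward is 1 if $\exists y.\,at(y)\wedge good(y)$, and 0 otherwise.

We use the programs

$$\begin{aligned}
\delta_1&=[\mathbf{pick}(y,[left(y)?;enter(y)]);\ \delta_{toss}],\\
\delta_2&=[\mathbf{pick}(y,[\neg left(y)?;enter(y)]);\ \delta_{toss}].
\end{aligned}$$

In the finite setting, $\delta_{toss}$ is a sequence of $H-1$ tosses and $\gamma=1$. In the discounted setting, $\delta_{toss}$ is **while** *true* **do** $toss$.

**Theorem 8.4**
There are constants $c>0$ and $H_0$ such that the following holds for $H\ge H_0$ and $\varepsilon\le cH$. Let a partition with $S$ cells, first-order or not, be $\varepsilon$-safe for $\delta_1$ or $\varepsilon$-safe for the choice in $\mathbf{nondet}(\delta_1,\delta_2)$.

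1. In the finite setting with $\varepsilon\ge0$, we have $\log_2S\ge\min\{c(H^2/\varepsilon)^{d/2},\,2^{cH^{d+1}}\}$, where $H^2/0=\infty$.
2. In the discounted setting with $\varepsilon>0$, we have $\log_2S\ge c(H^2/\varepsilon)^{d/2}$.

The bounds hold already on the states reachable from a single finite initial database.

*Proof.* Let $n=\lfloor(H/2-1)/(2d+50)\rfloor$ and $\tau_0=\sqrt{6\varepsilon/(\beta H)}$. Taking $c\le\beta/6$ ensures $\tau_0\le1$. Apply Lemma 8.3 with $\tau=\max\{\tau_0,2^{-an^{d+1}}\}$ in the finite setting and with $\tau=\tau_0$ in the discounted setting. The common length $m$ of the experiments satisfies $m+1\le H/2$.

Store each experiment as a complete binary tree of depth $m$. Its root satisfies $root$, and its inner nodes name the coin to be tossed and are not good. Initially, $at$ and $left$ are empty. Let $U_i(x)\ge0$ be the expected return of entering the $i$th root and running $\delta_{toss}$. We arrange the leaves so that

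$$U_i(\xi^i)>U_k(\xi^i)+\varepsilon\qquad\text{for all }k\ne i. \tag{8.4}$$

In the finite setting the experiments are Boolean. Let each leaf be its own successor under both outcomes, and let it be good iff its payoff is 1. A leaf is reached in state $w_{m+1}$, so $U_i=(H-m)\,\mathbb Eg_i$. The difference $U_i(\xi^i)-U_k(\xi^i)$ is at least $H\beta\tau^2/2$. This number is positive and at least $3\varepsilon$, so (8.4) holds.

In the discounted setting, $H\ge2$ gives $[0,H]=\gamma[0,H]\cup(1+\gamma[0,H])$. Hence every number in $[0,H]$ has the form $\sum_{t\ge0}b_t\gamma^t$ with $b_t\in\{0,1\}$. Replace a leaf with payoff $g$ by a finite path, followed under both outcomes, whose good nodes spell an initial part of such an expansion of $gH$. The path ends in a loop that is not good. With sufficiently long paths, $U_i$ is uniformly within $\varepsilon/2$ of $\gamma^{m+1}H\,\mathbb Eg_i$. Since $\gamma^{m+1}\ge1-(m+1)/H\ge1/2$, the difference is at least $3\varepsilon-\varepsilon$, and (8.4) holds again.

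For a nonempty proper subset $A$ of $\{1,\dots,N\}$, let $w_A$ be the state reached by marking the roots with indices in $A$. A pick that does not lead into a tree fails with return 0. Therefore

$$V_{\delta_1}(w_A,x)=\max_{i\in A}U_i(x),\qquad V_{\delta_2}(w_A,x)=\max_{i\notin A}U_i(x).$$

Let $A\ne A'$, say $i\in A\setminus A'$, and take $x=\xi^i$. By (8.4), the values of $\delta_1$ in $w_A$ and $w_{A'}$ differ by more than $\varepsilon$. Also, $\delta_2$ loses more than $\varepsilon$ in $w_A$, while $\delta_1$ loses more than $\varepsilon$ in $w_{A'}$. Under either notion of safety, the two states lie in different cells.

Thus $S\ge2^N-2$. For large $H$ we have $N\ge an^{d/2}\ge2$, and so

$$\log_2S\ge\frac N2\ge\frac a2\Big(\frac{\sqrt n}{\tau}\Big)^d.$$

Substituting $\tau$ and using $n=\Theta(H)$ gives both claims. ∎

Theorems 5.3, 6.3 and 8.4 together determine the worst-case size of a safe abstraction.

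**Theorem 8.5**
Fix $d\ge1$ and a common denominator of the rewards. Let $S(H,\varepsilon)$ be the least number such that every program of the given setting, over every theory with $d$ parameters, has an $\varepsilon$-safe partition with at most that many cells. There are constants $c,C>0$ such that the following holds for all large $H$.

1. In the finite setting with $\gamma=1$ and $0\le\varepsilon\le cH$,
$$\min\big\{c(H^2/\varepsilon)^{d/2},\,2^{cH^{d+1}}\big\}\le\log_2S(H,\varepsilon)\le\min\big\{C(H^2/\varepsilon)^{d/2},\,2^{CH^{d+1}}\big\}.$$
2. In the discounted setting with $0<\varepsilon\le cH$,
$$c(H^2/\varepsilon)^{d/2}\le\log_2S(H,\varepsilon)\le C(H^2/\varepsilon)^{d/2}.$$

The same bounds hold if the partitions are required to be first-order.

In the discounted setting, the theory and the program of Theorem 8.4 do not depend on $\varepsilon$. Letting $\varepsilon$ tend to 0 shows that they have no finite $0$-safe partition. Approximation is therefore unavoidable for programs with loops.

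## 9 Related Work

The closest work is that of Beck and Lakemeyer [2], from which we take the problem and the use of regression along a program. It builds on [8], where arguments are chosen from lists given in advance. Our results go beyond [2] in three respects:

- The number of cells is bounded independently of the number of choices. For fixed $d$ it is doubly exponential in a power of the horizon, where the partition of [2] can have the size of a tower.
- Guarded loops and recursion are admitted, at any positive accuracy.
- The bounds are matched by lower bounds for all partitions.

Symbolic dynamic programming [3, 15] and first-order decision diagrams [21] handle the choice of an argument by quantifying existentially and keeping the best attainable value. This needs numerical probabilities. Our clause for **pick** is the same idea with polynomials in place of numbers, and without stochastic actions, as in Example 5.4, it amounts to their method. Representing a value function as the upper envelope of the functions of individual strategies goes back to work on partially observable MDPs [17], which has a first-order version [16].

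Finite abstractions of Golog programs with loops have been developed for verification. Claßen and Zarrieß [5] treat decision-theoretic programs with given probabilities over a restricted class of theories and programs. De Giacomo et al. [6] admit choices of arguments in theories whose fluents have bounded extensions. These restrictions give decidability of temporal properties. We place no such restriction on the fluents or their axioms, and we preserve only values.

Abstractions that preserve the optimal action values of one environment are studied in [12], and approximate versions in [1, 10]. Hutter [10] obtains size bounds independent of the number of states, but his aggregation depends on the true values. Equality of optimal values for all valuations of a parametric MDP is the equivalence associated with the never-worse relation, whose complexity for finite models is studied by Engelen, Pérez and Rao [7]. Our $0$-safety is the corresponding notion for programs. Our contribution is its first-order treatment and the determination of the number of classes.

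Several tools are borrowed. The square-root coordinates of Lemma 6.1 are classical in statistics. Theorem 6.2 is Bronshtein's, and taking maxima over subsets of a family of functions, as in Theorem 8.4, is the usual way of proving lower bounds for covering numbers of convex functions [4, 9]. Realizing polynomials with coins of unknown bias belongs to the theory of Bernoulli factories [11, 19]. Theorem 8.1 is Mikhailov's, following Nesterenko for $d=1$ and Amoroso for the complex case (see [20]), and Step 1 of Lemma 8.2 is Dirichlet's pigeonhole argument.

## 10 Conclusions

For a fixed number of unknown probabilities, the worst-case size of a safe abstraction of a Golog program is determined by the horizon and the accuracy. Nested choices of arguments do not increase it, and neither does the requirement that the cells be first-order definable. The same approximate bound covers finite programs and discounted programs with guarded loops and recursion.

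Our bounds count cells. They do not say that the defining formulas are short or that the merging procedure of Theorem 6.3 is fast, and we have not implemented the constructions. Natural next steps are to generate only the profiles that a given program can produce, to store their formulas in the BDDs of [2], and to determine how the constants depend on $d$.

## References

[1] David Abel, D. Ellis Hershkowitz, and Michael L. Littman. Near optimal behavior via approximate state abstraction. In *Proceedings of ICML*, 2016.

[2] Daniel Beck and Gerhard Lakemeyer. Reinforcement learning for Golog programs with first-order state-abstraction. *Logic Journal of the IGPL*, 20(5), 2012.

[3] Craig Boutilier, Raymond Reiter, and Bob Price. Symbolic dynamic programming for first-order MDPs. In *Proceedings of IJCAI*, pages 690–700, 2001.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17(3):393–398, 1976.

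[5] Jens Claßen and Benjamin Zarrieß. Decidable verification of decision-theoretic Golog. In *Proceedings of FroCoS*, 2017.

[6] Giuseppe De Giacomo, Yves Lespérance, Fabio Patrizi, and Sebastian Sardina. Verifying ConGolog programs on bounded situation calculus theories. In *Proceedings of AAAI*, 2016.

[7] Kasper Engelen, Guillermo A. Pérez, and Shrisha Rao. Graph-based reductions for parametric and weighted MDPs. arXiv:2305.05739, 2023.

[8] Alberto Finzi and Thomas Lukasiewicz. Adaptive multi-agent programming in GTGolog. In *KI 2006*, volume 4314 of *Lecture Notes in Computer Science*, pages 389–403. Springer, 2007.

[9] Adityanand Guntuboyina and Bodhisattva Sen. Covering numbers for convex functions. *IEEE Transactions on Information Theory*, 59(4), 2013. arXiv:1204.0147.

[10] Marcus Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

[11] Michael S. Keane and George L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2):213–219, 1994.

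[12] Lihong Li, Thomas J. Walsh, and Michael L. Littman. Towards a unified theory of state abstraction for MDPs. In *Proceedings of ISAIM*, 2006.

[13] S. V. Mikhailov. Transcendence type for almost all points in real $m$-space. *Sbornik: Mathematics*, 198(10), 2007.

[14] Raymond Reiter. *Knowledge in Action*. MIT Press, 2001.

[15] Scott Sanner and Craig Boutilier. Practical solution techniques for first-order MDPs. *Artificial Intelligence*, 173(5–6):748–788, 2009.

[16] Scott Sanner and Kristian Kersting. Symbolic dynamic programming for first-order POMDPs. In *Proceedings of AAAI*, 2010.

[17] Richard D. Smallwood and Edward J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5):1071–1088, 1973.

[18] Alfred Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[19] John von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.

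[20] Michel Waldschmidt. Report on some recent advances in Diophantine approximation. arXiv:0908.3973, 2009.

[21] Chenggang Wang, Saket Joshi, and Roni Khardon. First order decision diagrams for relational MDPs. *Journal of Artificial Intelligence Research*, 31:431–472, 2008.
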